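# The permutahedron of series-parallel-bull posets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Explicit linear descriptions of the permutahedron $Perm(P)$, the convex hull of the linear extensions of a poset $P$, are known for series-parallel and for $N$-sparse posets. We give a complete and minimal description for the larger class of posets built from singletons by series composition, parallel composition, and substitution into the poset $N$ or the five-element bull. It needs one further family, the spiral constraints, whose coefficients obey a two-term recursion and can be exponentially large. The class is exact: the same system is incomplete for every other poset. The proof rests on results for arbitrary posets, which tell us which convex sets carry a facet and how facets behave under substitution. We also show that separating the convex set constraints is NP-complete if the poset is arbitrary, which answers a question of Schulz.

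## 1. The permutahedron of a poset

Let $P$ be a poset with $n$ elements and let $L(P)$ be its set of linear extensions. We regard $\pi\in L(P)$ both as a sequence and as the vector of positions $(\pi(u))_{u\in P}$, so that $Perm(P)=\operatorname{conv}L(P)$. A set of elements in consecutive positions is a *segment* of $\pi$.

Subsets of $P$ carry the induced order. For $S\subseteq P$, let $\chi^S$ be its incidence vector, and put $x(S)=\sum_{u\in S}x_u$, $\bar x(S)=x(S)/|S|$ and $f(S)=\frac12|S|(|S|+1)$. For $w\in\mathbb R^P$, let $\beta_P(w)$ be the minimum of $w\pi$ over $L(P)$, and let $Opt_P(w)$ be the set of minimizers. We call $w$ *order-reversing* if $u<v$ implies $w_u\ge w_v$. It is *flat* on $F\subseteq L(P)$ if $w\pi$ is the same for all $\pi\in F$. If a segment $U$ is directly followed by a segment $Z$, then interchanging them changes $w\pi$ by

$$|U||Z|\,(\bar w(U)-\bar w(Z)). \tag{1}$$

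We write $*$ for series and $+$ for parallel composition. The parts of the series decomposition $P=P_1*\cdots*P_k$ are the components of the incomparability graph, and $k(P)$ denotes their number. A set $U*V$ is *bipartite* if $U$ and $V$ are nonempty and not series-decomposable.

A nonempty set $M$ is a *module* if each element outside $M$ is above all of $M$, below all of $M$, or incomparable with all of $M$. Modules are convex. A poset with at least two elements is of *prime type* if it is connected and not series-decomposable. By Gallai's theorem [7], such a poset is partitioned by its maximal proper modules. This is its only partition into at least two modules for which the quotient has only trivial modules.

Two families of valid inequalities go back to von Arnim, Faigle and Schrader [2]. They are the *ideal constraints* $x(I)\ge f(I)$ for ideals $I$, and the *convex set constraints*

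$$|U|\,x(V)-|V|\,x(U)\ge\tfrac12|U||V|(|U|+|V|),\qquad U*V\subseteq P\text{ convex}. \tag{2}$$

An ideal is *essential* if it has the form $P_1*\cdots*P_{i-1}*\hat I$, where $\emptyset\ne\hat I\subsetneq P_i$ and neither $\hat I$ nor $P_i\setminus\hat I$ is series-decomposable. We use the following result.

**Theorem 1.1** (Schulz [14, Theorems 1.1 and 2.1]). *For every poset $P=P_1*\cdots*P_k$, the equations*

$$x(P_i)=f(P_i)+|P_i|(|P_1|+\cdots+|P_{i-1}|),\qquad i=1,\dots,k, \tag{3}$$

*form a maximal irredundant equation system for $Perm(P)$. An ideal constraint induces a facet if and only if the ideal is essential.*

In particular, a vector is flat on $L(P)$ if and only if it is constant on each $P_i$.

The main theorem of [14], Theorem 3.2, concerns series-parallel posets. It states that (3), the essential ideal constraints, and the constraints (2) for bipartite convex subsets of the $P_i$ form a complete and minimal description. Queyranne and Wang [13] proved the analogue for the scheduling polyhedron and found further facets associated with induced copies of $N$. Von Arnim and Schulz [4] characterized the facets within the known families of inequalities for arbitrary posets.

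To our knowledge, the most general explicit description so far is that of von Arnim, Schrader and Wang [3]. It covers the *$N$-sparse* posets, in which any five elements induce at most one $N$. Linear optimization over $Perm(P)$ is polynomial for other classes as well [12, 16], including the two-dimensional posets [1, 6], but those results do not identify the facets.

Our main result is Theorem 4.2. It extends the descriptions of $Perm(P)$ in [14] and [3] to all posets obtained by repeatedly substituting into chains, antichains, $N$ and the bull. Sections 2 and 3 prepare for it and hold for arbitrary posets.

## 2. Facet inducing rigid constraints

Let $S$ be a poset with at least two elements. We call $w\in\mathbb R^S$ *cohesive* if $w(S)=0$ and $w(I)<0$ for every ideal $\emptyset\ne I\subsetneq S$. A cohesive vector is negative on minimal elements and positive on maximal elements. It is *rigid* if every vector that is flat on $Opt_S(w)$ lies in $\operatorname{span}(\mathbf 1,w)$. Both notions are preserved by *duality*, that is, by reversing the order and replacing $w$ with $-w$. Vectors on a subset of $P$ are extended by zeros.

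**Lemma 2.1.** *Let $w$ be cohesive on a convex subset $S$ of $P$. Then $\beta_P(w)=\beta_S(w)$. Moreover, $\pi\in L(P)$ is optimal for $w$ if and only if $S$ is a segment of $\pi$ whose order belongs to $Opt_S(w)$.*

**Proof.** If $\pi$ lists $S$ as $u_1,\dots,u_m$, then

$$w\pi=\sum_{j=1}^{m-1}-w(\{u_1,\dots,u_j\})\,\bigl(\pi(u_{j+1})-\pi(u_j)\bigr). \tag{4}$$

Each first factor is positive and each second factor is at least one. Since $S$ is convex, every linear extension of $S$ occurs as a segment of some member of $L(P)$. □

If $w$ is rigid on $S$, we call $wx\ge\beta_S(w)$ a *rigid constraint*.

The next lemma is a polyhedral form of Sidney's decomposition and module theorems [15]. Goemans and Williamson [8] use a related splitting of the objective in the series-parallel case.

Let $M$ be a module of $P$ and let $w\in\mathbb R^P$. Partition $M$ into $S_1,\dots,S_r$ as follows. Among the nonempty ideals of $M\setminus(S_1\cup\dots\cup S_{j-1})$ of maximum mean weight $\rho_j$, let $S_j$ be inclusion-minimal. Then $\rho_1\ge\dots\ge\rho_r$, and each $S_j$ is convex. Let $w^0$ equal $\rho_j$ on $S_j$ and $w$ outside $M$. For $j\ge1$, let $w^j$ equal $w-\rho_j$ on $S_j$ and zero elsewhere. Thus

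$$w=w^0+w^1+\dots+w^r.$$

Here $w^0$ is order-reversing on $M$. For $j\ge 1$, the vector $w^j$ is cohesive on $S_j$, unless $|S_j|=1$ and $w^j=0$.

**Lemma 2.2.** *Let $P^\circ$ arise from $P$ by deleting all relations inside $M$. Then*

$$Opt_P(w)=Opt_{P^\circ}(w^0)\cap Opt_P(w^1)\cap\dots\cap Opt_P(w^r).$$

**Proof.** Since $L(P)\subseteq L(P^\circ)$, it suffices to show that the right-hand side is nonempty. In a linear extension of $P^\circ$, the elements of $M$ may be permuted freely among their positions. Hence some $\pi\in Opt_{P^\circ}(w^0)$ places all of $S_j$ before all of $S_{j+1}$, for every $j$. Choose such a $\pi$ in which the sets $S_j$ break into as few segments as possible.

Suppose that two successive pieces $U,U'$ of some $S_j$ are separated by a segment $Z$. Then $Z$ is disjoint from $M$ and incomparable with $M$, so it may be interchanged with $U$ or with $U'$. By (1) and optimality, $\bar w^0(Z)=\rho_j$. Either interchange therefore preserves optimality and reduces the number of pieces, a contradiction.

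So each $S_j$ is a segment. Rearranging each $S_j$ optimally for $w^j$ gives a linear extension of $P$, which lies in the intersection by Lemma 2.1. □

In particular, every $w^j$ is flat on $Opt_P(w)$, and every $S_j$ is a segment of each optimal linear extension.

For a convex set $S$, let $P/S$ be the poset obtained by contracting $S$ to one element and taking the transitive closure.

**Theorem 2.3.** *Let $P=P_1*\cdots*P_k$ be any poset. A complete and minimal description of $Perm(P)$ consists of (3), the essential ideal constraints, and the rigid constraints $wx\ge\beta_S(w)$ for which $S$ is a convex subset of some $P_i$ and $P_i/S$ is not series-decomposable. Rigid vectors are taken up to positive multiples.*

**Proof.** We proceed in three steps.

(i) Let $F$ be the set of linear extensions on a facet that no ideal constraint induces. We show that a rigid constraint on a subset of some $P_i$ induces it.

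Apply Lemma 2.2 with $M=P$ to a vector inducing the facet. Since $w^0$ is order-reversing, its optimal permutations are those that are tight for the constraints of the ideals $\{u:w^0_u\ge t\}$. So the facet is an intersection of faces induced by ideal constraints and by cohesive vectors, and it must equal one of them. Hence $F=Opt_P(w)$ for some $w$ that is cohesive on a convex set $S$. Choose $S$ as small as possible, and let

$$K=\{v\in\mathbb R^S:\ v(S)=0,\ \ v(I)\le0\text{ for all ideals }I\text{ of }S,\ \ Opt_S(w)\subseteq Opt_S(v)\}.$$

This polyhedral cone contains $w$. It is pointed, because the incidence vectors of the ideals span $\mathbb R^S$. By (4), every $v\in K$ attains its minimum over $L(P)$ at all members of $F$. Since $w$ is not flat on $L(P)$, some generator $v$ of an extreme ray of $K$ is not flat either. Then $Opt_P(v)=F$.

Suppose that $v$ is not cohesive. Its decomposition on the poset $S$, with $M=S$, has $\rho_1=\dots=\rho_r=0$ and $r\ge2$. By Lemmas 2.1 and 2.2, each part $v^j$ attains its minimum over $L(P)$ at all members of $F$. One of these parts therefore induces the facet, contrary to the choice of $S$.

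Thus $v$ is cohesive. If $z$ is flat on $Opt_S(v)$ and $z(S)=0$, then $v\pm\varepsilon z\in K$ for small $\varepsilon>0$, so $z$ is a multiple of $v$. Hence $v$ is rigid.

Finally, suppose that $S$ meets both $J=P_1\cup\dots\cup P_i$ and its complement. The vector $\chi^{S\cap J}$ is flat on $L(S)$. By rigidity, $v$ is a combination of this vector and $\mathbf 1$, so $Opt_S(v)=L(S)$. Thus $F$ consists of all linear extensions having $S$ as a segment. These are the linear extensions that are tight for both ideals $J\setminus S$ and $J\cup S$. One of these two ideals then induces the facet, a contradiction.

(ii) Let $w$ be rigid on a convex set $S\subseteq P_i$. By Lemma 2.1, a member of $Opt_P(w)$ is given by independent choices from $L(P/S)$ and $Opt_S(w)$. For $v\in\mathbb R^P$, define $v'$ on $P/S$ by giving the contracted element the value $\bar v(S)$.

Any two incomparable elements of $P/S$ are adjacent in some linear extension, and any two linear extensions are connected by adjacent interchanges. So by (1), $v$ is flat on $Opt_P(w)$ if and only if $v|_S\in\operatorname{span}(\mathbf 1,w)$ and $v'$ is constant on each series component of $P/S$. These vectors form a space of dimension $k(P/S)+1=k+k(P_i/S)$. The face is therefore a facet exactly when $k(P_i/S)=1$.

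(iii) It remains to see that the listed facets are distinct. Normalize each left-hand side by subtracting its mean on every $P_i$. Two inequalities induce the same facet only if their normalized vectors are positive multiples of each other.

A rigid vector $w$ is already normalized and has $w(I)\le0$ for every ideal $I$ of $P$. It determines $S$, which is the smallest convex set containing its support. The normalized vector of an essential ideal $I$ has positive sum on $I$ and is positive exactly on $\hat I$. Hence no two of the listed inequalities induce the same facet. □

Theorem 2.3 is not yet explicit, since the rigid vectors remain to be found. We first determine the posets on which they exist.

**Theorem 2.4.** *A poset $S$ has a rigid vector if and only if it is bipartite or of prime type. The rigid vectors of a bipartite poset $U*V$ are the positive multiples of $|U|\chi^V-|V|\chi^U$.*

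**Proof.** A disconnected poset splits into two nonempty ideals and so has no cohesive vector.

Let $S$ be series-decomposable. The incidence vectors of its series components are flat on $L(S)$. A rigid vector can thus exist only if there are two components $U,V$, and it must be a positive multiple of $|U|\chi^V-|V|\chi^U$. This vector is cohesive and flat on $L(S)$, so it is rigid by Theorem 1.1.

Now let $S$ be of prime type. Since $S$ is connected, some covering pair meets two different maximal proper modules. This pair is convex and bipartite. Let $S'$ be a maximal convex set that contains the pair and has a rigid vector $w$. Suppose that $S'\ne S$.

Then $S'$ is not a module. Up to duality, some $e\notin S'$ lies above some but not all elements of $S'$. Choose $e$ minimal with this property. Then $S''=S'\cup\{e\}$ is convex, and $e$ is maximal in it. We construct a rigid vector on $S''$ by the usual rotation of a supporting hyperplane.

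By Lemma 2.1, $F_0=Opt_{S''}(w)$ consists of the members of $Opt_{S'}(w)$ followed by $e$. Put $z=|S'|\chi^{\{e\}}-\chi^{S'}$, so that $z\pi=|S''|\pi(e)-f(S'')$. Some linear extension of $S''$ does not end with $e$. Hence there is a $\lambda>0$ such that, for $w'=w+\lambda z$, the set $Opt_{S''}(w')$ contains both $F_0$ and a linear extension not ending with $e$.

A vector that is flat on $F_0$ lies in $\operatorname{span}(\mathbf 1,w',z)$, and $z$ is not flat on $Opt_{S''}(w')$. So only vectors in $\operatorname{span}(\mathbf 1,w')$ are flat on $Opt_{S''}(w')$.

To see that $w'$ is cohesive, decompose it as in Lemma 2.2 with $M=S''$. The cohesive vector $w$ is not order-reversing on $S'$, so neither is $w'$. Hence some part with index $j\ge1$ is nonzero. This part is flat on $Opt_{S''}(w')$ and has sum zero, so it is a multiple of $w'$. Therefore $S_j$ contains $e$ and all minimal elements of $S'$. Since $S_j$ is a segment of the members of $F_0$, it equals $S''$.

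Thus $w'$ is cohesive, and hence rigid. This contradicts the choice of $S'$. □

For bipartite $S$, the rigid constraint is (2), and Theorem 2.3 recovers the facet criterion for convex set constraints (cf. [4]). All remaining facets come from convex sets of prime type.

## 3. Substitution

Let $S$ be partitioned into proper modules $M_1,\dots,M_q$, and let $S^\circ$ arise from $S$ by deleting all relations inside each $M_i$. A *level set* of $w$ in $M_i$ is a maximal subset of $M_i$ on which $w$ is constant.

**Theorem 3.1.** *A vector $w$ is rigid on $S$ if and only if*

(a) *$w$ is order-reversing on each $M_i$,*

(b) *$w$ is rigid on $S^\circ$, and*

(c) *no series-decomposable level set of $w$ in any $M_i$ is a segment of every member of $Opt_{S^\circ}(w)$.*

*In this case $\beta_S(w)=\beta_{S^\circ}(w)$.*

**Proof.** Let $w$ be rigid on $S$, and apply Lemma 2.2 to a proper module $M$. Each $w^j$ with $j\ge1$ is flat on $Opt_S(w)$ and has sum zero, so it is a multiple of $w$. If one of them were nonzero, then $M$ would contain all minimal and all maximal elements of $S$. An element outside $M$ would then lie above one element of $M$, hence above all maximal elements, which is impossible.

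So $w=w^0$. Thus $w$ is order-reversing on $M$, and $Opt_S(w)\subseteq Opt_{S'}(w)$, where $S'$ is $S$ without the relations inside $M$. Given an ideal $I$ of $S'$, replace $I\cap M$ by an ideal of $M$ of the same size that consists of heaviest elements of $M$. This gives an ideal of $S$ of the same size and at least the same weight. Hence $w$ is cohesive on $S'$, and therefore rigid on $S'$. Treating $M_1,\dots,M_q$ in turn proves (a) and (b).

Now assume (a) and (b). Then $w$ is cohesive on $S$. In each member of $Opt_{S^\circ}(w)$, the weights are nonincreasing along each $M_i$. Rearranging every level set within its positions, according to any of its linear extensions, preserves optimality and gives a member of $L(S)$. Consequently

$$Opt_S(w)=Opt_{S^\circ}(w)\cap L(S).$$

Moreover, a vector that is flat on $Opt_S(w)$ and constant on all level sets is flat on $Opt_{S^\circ}(w)$. By (b), therefore, $w$ is rigid on $S$ if and only if every $v$ that is flat on $Opt_S(w)$ is constant on every level set. Fix such a $v$ and a level set $T\subseteq M_i$. There are two cases.

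(i) The set $T$ is a segment of every member of $Opt_{S^\circ}(w)$. By Theorem 1.1 applied to $T$, the vector $v$ is constant on $T$ if $T$ is not series-decomposable. If $T=T'*T''$, then $|T'|\chi^{T''}-|T''|\chi^{T'}$ is flat on $Opt_S(w)$ but not constant on $T$.

(ii) The set $T$ is not a segment of some optimal $\pi$, which we may take in $L(S)$. Let $Z_1,\dots,Z_p$ be the segments between the pieces of $T$. They are disjoint from $M_i$ and incomparable with it. As in Lemma 2.2, $\bar w(Z_l)=\bar w(T)$ for all $l$. Hence every shuffle of the sequence $T$ with the sequence of blocks $Z_1,\dots,Z_p$ gives a member of $Opt_S(w)$. Moving $Z_1$ across a single element $u\in T$ shows that $v_u=\bar v(Z_1)$. So $v$ is constant on $T$.

Thus, given (a) and (b), rigidity on $S$ is equivalent to (c). □

By Gallai's theorem, the search for facets is now reduced to prime quotients with antichains substituted for their elements. We carry it out for two quotients.

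## 4. The series-parallel-bull case

Let $A,B,H,C,D$ be disjoint posets, of which only $H$ may be empty. Their *bull composition* $[A,B,H,C,D]$ is their union with the additional elementwise relations

$$A<C,\qquad B<C,\qquad B<D,\qquad B<H<C.$$

Five singletons give the *bull*, and four singletons with $H=\emptyset$ give $N$. Neither has a nontrivial module or automorphism, so a bull composition determines its five parts. Duality exchanges $A$ with $D$ and $B$ with $C$.

A poset is *series-parallel-bull* if it can be built from singletons by series, parallel and bull compositions. If $A$, $B$, $C$ or $D$ is empty, the relations above give, respectively,

$$B*(D+(H*C)),\qquad ((A+H)*C)+D,\qquad A+(B*(H+D)),\qquad (A+(B*H))*C.$$

By induction, every nonempty subset of a series-parallel-bull poset is again series-parallel-bull.

A *spiral* on $S=[A,B,H,C,D]$ consists of sets $T_1,\dots,T_m$, $R_{-1},R_0,\dots,R_m$ and $H_1,\dots,H_m$, with $m\ge2$, subject to the following conditions.

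- The $T_i$ and the $R_i$ of one parity partition $A$ and $B$, respectively. Those of the other parity partition $D$ and $C$, respectively. The $H_i$ partition $H$.
- The sets $T_1,\dots,T_m,R_{-1},R_0$ are nonempty. The others may be empty.
- If $H=H_1$, which includes the case $H=\emptyset$, then $R_1=\emptyset$.

With congruences taken modulo 2, put

$$J_i=\bigcup_{j<i,\ j\equiv i}R_j\ \cup\bigcup_{j<i,\ j\not\equiv i}T_j\ \cup\bigcup_{j>i\text{ or }j\not\equiv i}H_j,\qquad i=1,\dots,m.$$

Consider the vectors $w$ that take a value $s_{-1}$ on $R_{-1}$, a value $s_0$ on $R_0$, and a value $s_i$ on $T_i\cup R_i\cup H_i$, and that satisfy

$$\bar w(J_i)=s_i,\qquad i=1,\dots,m. \tag{5}$$

We have $J_{i+2}\cup H_{i+2}=J_i\cup R_i\cup T_{i+1}$. Hence (5) is equivalent to its first two equations together with the recursion

$$s_{i+2}=\frac{n_is_i+|T_{i+1}|\,s_{i+1}}{n_i+|T_{i+1}|},\qquad n_i=|J_i|+|R_i|,\quad 1\le i\le m-2. \tag{6}$$

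So $s_1$ and $s_2$ may be chosen freely, and (6) gives $s_3,\dots,s_m$. The first two equations then give $s_{-1}$ and $s_0$, because $J_1=R_{-1}\cup(H\setminus H_1)$ and $J_2=R_0\cup T_1\cup(H\setminus H_2)$. If $s_1<s_2$, then

$$s_{-1}\le s_1<s_3<\cdots<s_4<s_2<s_0, \tag{7}$$

with $s_{-1}=s_1$ exactly when $H=H_1$. If $s_1>s_2$, all these inequalities are reversed.

The *vector of the spiral* is the solution with $w(S)=0$ whose values on $A$ are smaller than its values on $D$. It is unique up to a positive factor. The spiral is *admissible* if

- its vector is order-reversing on each of $A,B,H,C,D$, and
- $R_0$ is not series-decomposable, and neither is $R_{-1}$ unless $H=H_1$.

By (7), admissibility can be read off from the sets without computing $w$. The *spiral constraint* is

$$wx\ge w\pi_0, \tag{8}$$

where the permutation $\pi_0$ of $S$ lists $A\cup B$, then $H$, then $C\cup D$, each by nonincreasing weight.

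**Theorem 4.1.** *The rigid vectors on $S=[A,B,H,C,D]$ are exactly the vectors of the admissible spirals, and the corresponding rigid constraints are (8). Different spirals have nonproportional vectors.*

**Proof.** In parts (i)–(iii) we assume that the five parts are antichains. We show that the rigid vectors are then the vectors of all spirals. Part (iv) removes the assumption.

(i) *Phases.* Let $w$ satisfy $w_a<w_d$ for all $a\in A$ and $d\in D$. This holds for vectors of spirals. It also holds for cohesive vectors, which are negative on $A\cup B$ and positive on $C\cup D$.

For $X\subseteq A$ and $Y\subseteq D$, define three *phases*

$$B\cup(A\setminus X),\qquad H\cup X\cup Y,\qquad C\cup(D\setminus Y).$$

Listing the phases in this order, each in an arbitrary way, gives a linear extension. Every linear extension arises like this: cut it after the last element of $B$ and before the first element of $C$.

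An *order of the pair* $(X,Y)$ lists each phase by nonincreasing weight. Every optimal linear extension is an order of some pair, and we call such a pair *optimal*. In an optimal linear extension the weights are nonincreasing along $A$ and along $D$. So optimal pairs are *monotone*: $X$ consists of lightest elements of $A$, and $Y$ of heaviest elements of $D$.

Up to a constant, $w\pi$ is the sum of $(w_v-w_u)^+$ over all $u,v$ with $u$ before $v$. For an order of a monotone pair, this equals a constant plus

$$\Psi(X,Y)=\sum_{a\in X}g(w_a)+\sum_{d\in Y}h(w_d)-\sum_{a\in X,\ d\in Y}(w_d-w_a),$$

where

$$g(s)=\sum_{b\in B}(s-w_b)^+-\sum_{u\in H}(w_u-s)^+,\qquad h(s)=\sum_{c\in C}(w_c-s)^+-\sum_{u\in H}(s-w_u)^+.$$

The optimal pairs are therefore the monotone pairs that minimize $\Psi$. We identify a pair with the set $X\cup Y$.

(ii) *Vectors of spirals are rigid.* Write $Z_i=T_1\cup\dots\cup T_i$, with $Z_0=\emptyset$. By (7), the equations (5) say that

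$$g(s_i)=\sum_{d\in Z_{i-1}\cap D}(w_d-s_i)\ \text{ if }T_i\subseteq A,\qquad h(s_i)=\sum_{a\in Z_{i-1}\cap A}(s_i-w_a)\ \text{ if }T_i\subseteq D. \tag{9}$$

Substitute (9) into $\Psi$. Then $\Psi(X,Y)$ is the sum of $w_d-w_a$ over those $(a,d)\in A\times D$ for which the element with the larger index lies in $X\cup Y$ and the other does not. Hence $\Psi\ge0$, and the optimal pairs are exactly the sets $Z_{i-1}\cup T'$ with $T'\subseteq T_i$. In particular, $\pi_0$ is optimal. Also, $w$ determines the sequence $T_1,\dots,T_m$, and with it the spiral.

Let $v$ be flat on $Opt_S(w)$. Two elements of equal weight in the same phase of an optimal pair can be exchanged, so they have the same $v$-value. The pairs $Z_{i-1}$ and $Z_i$ show that $v$ is constant on $T_i\cup R_i\cup H_i$. Likewise $v$ is constant on $R_{-1}$ and on $R_0$.

With ties broken suitably, moving one element of $T_i$ into the middle phase of $Z_{i-1}$ carries it across exactly the set $J_i$. By (1), $v$ satisfies (5). The solutions of (5) form a two-dimensional space, so $v\in\operatorname{span}(\mathbf 1,w)$.

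To prove that $w$ is cohesive, assume by duality that $T_m\subseteq A$. Put $p=s_m$ and $q=s_{m-1}$. Then $p<q$, $w\le p$ on $A\cup B$, and $w\ge q$ on $C\cup D$. Define

$$\varphi(t)=\sum_{u\in B\cup D}(w_u-t)+\sum_{u\in H}(w_u-t)^+,\qquad \gamma(t)=\sum_{u\in A\cup C}(w_u-t)-\sum_{u\in H}(t-w_u)^+.$$

Both functions are strictly decreasing, and $\varphi(t)+\gamma(t)=-|S|\,t$. The last two equations of (9) give $\varphi(p)=0$ and $\gamma(q)=-|T_m|(q-p)$. Hence $\varphi(q)+\gamma(q)<0$ and

$$\varphi(p)+\gamma(p)\ge\gamma(q)+(|A|+|C|)(q-p)>0.$$

It follows that $p<0<q$ and $\varphi(0)<0$.

Let $I$ be a nonempty proper ideal. If $I\subseteq A\cup B$ or $S\setminus I\subseteq C\cup D$, then $w(I)<0$ by the signs of $w$. Otherwise $B\subseteq I$ and $I\cap C=\emptyset$, so $w(I)\le\varphi(0)<0$.

(iii) *Rigid vectors come from spirals.* Let $w$ be rigid. Let $W$ be its set of values, with minimum $\mu<0$ and maximum $\nu>0$. Call the level sets of $w$ in $A$ and in $D$ *layers*. Different layers have different weights. A pair is *saturated* if it is a union of layers.

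If an optimal pair splits a layer $T$, then $\Psi$ is affine in the number of elements taken from $T$. So the pairs obtained by changing this number are all optimal. In particular, saturated optimal pairs exist.

The saturated optimal pairs form a chain. Indeed, if $(X,Y)$ and $(X',Y')$ were two of them with $X'\subsetneq X$ and $Y\subsetneq Y'$, then

$$\Psi(X,Y')+\Psi(X',Y)<\Psi(X,Y)+\Psi(X',Y'),$$

which is impossible. Write the chain as $Z_0\subsetneq\dots\subsetneq Z_m$, and call the sets $T_i=Z_i\setminus Z_{i-1}$ *steps*. A step is *void* if $Z_{i-1}$ and $Z_i$ have a common order.

Call two elements *linked* if they have equal weight and share a phase of some optimal pair. Let $\mathcal V$ be the space of vectors that agree on linked elements. Then $\dim\mathcal V\ge|W|$.

For $v\in\mathcal V$, the value $v\pi$ is the same for all orders of a given optimal pair. It is also affine in the number of elements taken from a split layer, because each of these elements crosses the same set when it changes phase. Hence $v$ is flat on $Opt_S(w)$ as soon as it takes the same value at $Z_0,\dots,Z_m$. This imposes at most one linear condition for each nonvoid step. If $\ell$ is the number of nonvoid steps, rigidity gives

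$$\ell\ge\dim\mathcal V-2\ge|W|-2. \tag{10}$$

We need the following observation and its dual.

(O) *Let $(X,Y)$ be a saturated optimal pair, let $T$ be the lightest layer in $A\setminus X$, and suppose that its weight $s$ is at most $\min_{b\in B}w_b$. Then $Y=\emptyset$, $w\le s$ on $H$, and $T$ is a void step starting at $(X,Y)$.*

Indeed, adding $T$ changes $\Psi$ by $-|T|\sum_{u\in H\cup Y}(w_u-s)^+$, which must vanish by optimality. Listing $T$ last in the first phase then gives a common order of the two pairs.

By (O) and its dual, a step that contains a layer of weight $\mu$ or $\nu$ is void. So every nonvoid step consists of layers with weights in $W\setminus\{\mu,\nu\}$, and $\ell\le|W|-2$. Equality therefore holds throughout (10), with two consequences.

- (α) Any two elements of equal weight are joined by a sequence of links.
- (β) Each value in $W\setminus\{\mu,\nu\}$ is the weight of a layer, and this layer is by itself a nonvoid step.

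If $\min_B w>\mu$, the layer of weight $\min_B w$ would lie in $A$ and be a nonvoid step by (β), contrary to (O). So $B$ contains an element of weight $\mu$.

Elements of $B$ and $H$ never share a phase. By (α), if $A$ has no layer of weight $\mu$, then $H$ has no element of weight $\mu$. If $A$ has such a layer, then by (α) it meets the first phase of an optimal pair. It is then disjoint from some saturated optimal pair, and by (O) it is the step $T_1$, with $Z_0=\emptyset$. The dual statements hold for $C$, $D$ and $\nu$.

Thus the steps are exactly the layers, $Z_0=\emptyset$, and $m\ge2$. Let $s_i$ be the weight of $T_i$. Every weight on $H$ is some $s_i$. Every weight on $B$ is $\mu$ or the weight of a layer in $A$, and dually for $C$.

The equations $\Psi(Z_i)=\Psi(Z_{i-1})$ are (9). For fixed $Y$, the function $g(s)-\sum_{d\in Y}(w_d-s)$ is strictly increasing for $s\ge\mu$, because $B$ has an element of weight $\mu$. So two consecutive steps cannot both lie in $A$. Dually, they cannot both lie in $D$.

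By duality, assume that $T_1\subseteq A$. Let $R_{-1}$ be the set of elements of $B$ of weight $\mu$, and let $R_0$ be the set of elements of $C$ of weight $\nu$. For $i\ge1$, let $R_i$ consist of the remaining elements of $B\cup C$ of weight $s_i$, and let $H_i$ consist of the elements of $H$ of weight $s_i$. Since the pairs $Z_i$ are monotone, the weights are ordered as in (7), and (9) becomes (5). If $H=H_1$, the first equation gives $s_1=\mu$, so $R_1=\emptyset$. Hence $w$ is the vector of a spiral.

(iv) *Arbitrary parts.* Apply Theorem 3.1 to the nonempty sets among $A,B,H,C,D$. By (ii) and (iii), condition (b) says that $w$ is the vector of a spiral. Condition (a) is the first admissibility condition.

For (c), note that the level sets are the nonempty sets $T_i$, $R_i$ and $H_i$. Only those with at least two elements matter. A set $T_i$ can be split by an optimal pair, with $J_i$ between its two pieces. For $i\ge1$, an element of $T_i$ can be placed inside $R_i$ or inside $H_i$. If $H=H_1$, an element of $T_1$ can be placed inside $R_{-1}$.

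In contrast, $R_0$ lies in one phase and contains all elements of its weight, so it is a segment of every optimal order. The same holds for $R_{-1}$ when $H\ne H_1$. So (c) is the second admissibility condition. □

We can now state the main result.

**Theorem 4.2.** *Let $P$ be a poset with series decomposition $P_1*\cdots*P_k$, and consider the system*

$$
\begin{aligned}
&x(P_i)=f(P_i)+|P_i|(|P_1|+\cdots+|P_{i-1}|), && i=1,\dots,k;\\[2pt]
&x(I)\ge f(I), && I\text{ an essential ideal};\\[2pt]
&|U|x(V)-|V|x(U)\ge\tfrac12|U||V|(|U|+|V|), && S=U*V\text{ bipartite};\\[2pt]
&wx\ge w\pi_0, && \text{one for each admissible spiral on }S=[A,B,H,C,D].
\end{aligned}
$$

*In the last two lines, $S$ ranges over the convex subsets of the $P_i$ for which $P_i/S$ is not series-decomposable. The inequalities of this system induce pairwise distinct facets of $Perm(P)$. The system is a complete and minimal linear description of $Perm(P)$ if and only if $P$ is series-parallel-bull.*

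**Proof.** By Theorems 2.4 and 4.1, the system is part of the minimal system of Theorem 2.3. The only missing constraints are the rigid constraints on sets of prime type that are not bull compositions.

If $P$ is series-parallel-bull, then so are its nonempty subsets. Each subset of prime type is then a bull composition, and nothing is missing.

Otherwise, let $S$ be a minimal module of $P$ that is not series-parallel-bull. It is not a singleton. Nor is it a series, parallel or bull composition, since the parts would be smaller modules of $P$. Thus $S$ is convex and of prime type, and it lies in some $P_i$. Since $S$ is a module, the incomparability graph of $P_i/S$ arises from that of $P_i$ by contracting $S$, and so it is connected. By Theorem 2.4, $S$ has a rigid vector. By Theorem 2.3, this vector induces a facet that is missing from the system. □

If $P$ is series-parallel, there are no spirals. Each $P_i$ is then a singleton or disconnected, so the condition on $P_i/S$ holds automatically. Theorem 4.2 thus reduces to Theorem 3.2 of [14].

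The comparability graph of an $N$-sparse poset is $P_4$-sparse. If it and its complement are both connected, it is a spider [10]. Spiders with three or more legs are not comparability graphs. Hence every $N$-sparse poset is series-parallel-bull, and only bull compositions with singletons $A,B,C,D$ occur in it. The posets of [3] therefore need only spirals with $m=2$. Already $N$ with one element doubled is series-parallel-bull but not $N$-sparse.

Longer spirals give facets of a different kind. For example, take the chains $a<a'<c$ and $b<d<d'$, together with the relation $b<c$. Up to scaling and adding a multiple of (3), the spiral $(T_1,\dots,T_4)=(a',d,a,d')$ gives the facet

$$3x_a+12x_c+6x_d+5x_{d'}\ge111.$$

**Corollary 4.3.** *For every even $n\ge4$, there is a series-parallel-bull poset $P$ of width two on $n$ elements such that $Perm(P)$ has a facet with the following property. Every integral inequality inducing it has $n-1$ distinct coefficients, two of which differ by at least $2^{n-5}$.*

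**Proof.** Let $n=2t+2$ and $P=[A,\{b\},\emptyset,\{c\},D]$, where $A$ and $D$ are chains with $t$ elements. Let $T_1,T_3,\dots$ run down $A$ and $T_2,T_4,\dots$ run up $D$, one element at a time. This spiral is admissible and induces a facet. By (7), its vector has $n-1$ distinct values.

Scale the vector so that $s_2-s_1=1$, and put $\delta_i=|s_{i+1}-s_i|$. Here $n_i=\lfloor i/2\rfloor+1$, and (6) gives $\delta_{i+1}=\delta_in_i/(n_i+1)$. Hence $\delta_{2j-2}=2/j^2$ for $2\le j\le t$.

Every normal vector of the facet has the form $\lambda w+\lambda'\mathbf 1$ with $\lambda>0$. If it is integral, then $2\lambda/j^2$ is an integer for all $j\le t$. So $2\lambda\ge\operatorname{lcm}(1,\dots,t)^2\ge4^{t-1}$, using the bound $\operatorname{lcm}(1,\dots,t)\ge2^{t-1}$ (see [11]). The coefficients of $T_1$ and $T_2$ differ by $\lambda\ge2^{n-5}$. □

## 5. The separation problem

The prime quotients of a series-parallel-bull poset have width at most three. The algorithm of Sidney and Steiner [16] therefore optimizes over its permutahedron in polynomial time. By the equivalence of optimization and separation [9], the system of Theorem 4.2 can be separated in polynomial time for these posets.

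For arbitrary posets, Schulz [14, Section 4] left open the complexity of separating the convex set constraints. We settle this question. The combinatorial part of the reduction is a standard encoding of cliques, and a closely related problem was shown to be hard by Chen and Kanj [5].

**Theorem 5.1.** *Given a poset $P$ and a rational point $x$, it is NP-complete to decide whether $x$ violates a convex set constraint. This remains true if $P$ has no three-element chain and $x$ satisfies (3) and all ideal constraints.*

**Proof.** Membership in NP is clear. We reduce from the problem of deciding whether a graph $G$ with edge set $E$ has a clique of size $\kappa$. We may assume that $G$ has at least $\kappa$ vertices and that $\binom\kappa2\le|E|$.

Let $\Omega$ consist of the edges and of $|E|+1$ copies of each vertex. Write $u\preceq v$ if $u=v$, if $u$ and $v$ are copies of the same vertex, or if $u$ is a copy of an endpoint of the edge $v$. Put

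$$\omega=|\Omega|,\qquad p=\kappa(|E|+1)+\tbinom\kappa2,\qquad q=\omega-p.$$

Then $\Omega$ has a down-closed subset of size $p$ if and only if $G$ has a $\kappa$-clique.

The poset has lower elements $u'$ and upper elements $u''$ for $u\in\Omega\cup\{0\}$. For $u,v\in\Omega$, let $u'<v''$ unless $v\preceq u$. Let $0'$ lie below all upper elements and $0''$ above all lower elements.

In any set $U*V$, the part $U$ consists of lower elements and $V$ of upper elements, and the set is convex. Put $a=|U\setminus\{0'\}|$ and $b=|V\setminus\{0''\}|$. The corresponding subsets of $\Omega$ are disjoint, so $a+b\le\omega$. The case $(a,b)=(p,q)$ occurs if and only if $G$ has a $\kappa$-clique.

Let $\varepsilon=1/(2(\omega+1)^2)$ and $\theta=(\omega+2)(\frac12-\varepsilon)-\varepsilon/(\omega+1)^2$. For $u\in\Omega$, set

$$x_{u'}=0,\qquad x_{u''}=\theta,\qquad x_{0'}=-\varepsilon(p+1)^2,\qquad x_{0''}=\theta+\varepsilon(q+1)^2.$$

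Constraint (2) is violated if and only if $\bar x(U)-\bar x(V)+\frac12(|U|+|V|)>0$. Adding $0'$ to $U$ or $0''$ to $V$ does not decrease this expression, so we may assume that both are present. The expression then equals

$$\tfrac12(a+b+2)-\varepsilon\Gamma-\theta,\qquad\text{where }\ \Gamma=\frac{(p+1)^2}{a+1}+\frac{(q+1)^2}{b+1}.$$

By the Cauchy–Schwarz inequality, $\Gamma\ge(\omega+2)^2/(a+b+2)\ge\omega+2$. We have $\Gamma=\omega+2$ exactly when $(a,b)=(p,q)$. In all other cases $\Gamma\ge\omega+2+(\omega+1)^{-2}$, since $(a+1)(b+1)\Gamma$ is an integer. So a violated constraint exists if and only if $G$ has a $\kappa$-clique.

Finally, let $\sigma=\sum_u|x_u|$, which is $O(\omega^2)$. Add at least one isolated element, and enough of them that $n\ge4\sigma+1$. Give one of them the value that makes the coordinate sum zero, and give the others the value zero. Then add $(n+1)/2$ to every coordinate. This does not affect the convex set constraints. The poset is now not series-decomposable, and (3) holds. For $\emptyset\ne I\subsetneq P$ we have

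$$x(I)-f(I)\ge\tfrac12|I|(n-|I|)-2\sigma\ge0,$$

so all ideal constraints hold as well. □

We do not know whether the spiral constraints of a series-parallel-bull poset admit a direct combinatorial separation algorithm.
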